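# A single linear program of size $O(2^n\log n)$ for the nucleolus of any $n$-person cooperative game

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cooperative games; Nucleolus; Ordered median problem; Extended formulations

## Abstract

We show that the nucleolus of any $n$-person transferable utility game, taken over the pre-imputations or over a non-empty imputation set, can be read from one linear program with $O(2^n\log n)$ variables, constraints and non-zero coefficients. The matrix and the objective have entries in $\{-1,0,1\}$ and do not depend on the game, which appears only in the right-hand side. This improves both the size $O(4^n)$ of the program of Puerto and Perea and the size $O(n2^n)$ that follows from sorting networks. For programs in which the game enters only the right-hand side, and does so affinely, we prove two lower bounds: $2^{n-1}$ constraints are needed to find the nucleolus, and $\Omega(n2^n)$ are needed to represent the minimum of the ordered median objective of Puerto and Perea.

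## 1. Introduction

This paper studies how small a single linear program for the nucleolus of Schmeidler [15] can be. Kohlberg [8] gave the first such program, with $O((2^n)!)$ constraints. Owen [12] lowered this number to $O(4^n)$, at the price of very large coefficients. Puerto and Perea [14] then obtained $O(4^n)$ variables and constraints with constraint coefficients in $\{-1,0,1\}$. They minimize an ordered median of the excesses with weights $1,\delta,\delta^2,\dots$, and their estimate of an admissible $\delta$ depends on the game. A second line of work solves a sequence of programs, each built from the solution of the preceding one. It includes Maschler et al. [9], Potters et al. [13], who need $n-1$ programs, and Benedek et al. [3]. Both lines are reviewed by Nguyen [11].

Tools from other areas reduce the size in [14]. Goemans [5] described the permutahedron in $\mathbb R^m$ with $O(m\log m)$ variables and inequalities by means of sorting networks, and proved that this order is optimal; see also Kaibel and Pashkovich [7]. Namyar et al. [10] combined sorting networks with geometric weights to write max-min fair allocation as one optimization problem. Applied to the $2^n-2$ excesses, these ideas give a program of size $O(n2^n)$. We know of no better bound, and we take this one as the benchmark.

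We obtain size $O(2^n\log n)$, with no parameter left to choose. The excesses are sorted only within blocks of polynomial size, and a small fraction of each block is passed to a global sort. For suitable blocks, this determines the nucleolus up to $O(\log n)$ degrees of freedom. Each of these is then removed by $O(2^n)$ further constraints, which perform one step of the sequential scheme of [9] inside the program. The difficulty is that these constraints are written in advance, so the program itself has to detect which coalitions already have a fixed excess.

Section 2 collects the preliminaries and Section 3 proves the main theorem. Section 4 deals with the magnitude of the weights and with lower bounds. An example is worked out in Section 5.

## 2. Background

Let $N=\{1,\dots,n\}$ with $n\ge3$, and let $v:2^N\to\mathbb R$ satisfy $v(\emptyset)=0$. We write $\mathcal C$ for the family of non-empty proper coalitions, $\mathbf 1_S$ for the incidence vector of $S$, and $x(S)=\sum_{i\in S}x_i$. Logarithms are in base 2. The set $X$ is either the set of pre-imputations
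$$I=\{x\in\mathbb R^n: x(N)=v(N)\},$$
as in [14], or the set of imputations $\{x\in I:x_i\ge v(\{i\})\ \forall i\}$, which is then assumed to be non-empty.

The excess of $S\in\mathcal C$ at $x$ is $e(S,x)=v(S)-x(S)$, and $\theta(x)$ is the vector of these excesses in non-increasing order. The nucleolus $x^*$ is the unique lexicographic minimizer of $\theta$ on $X$ [15]. Put $e^*_S=e(S,x^*)$ and, for $\varepsilon\in\mathbb R$,
$$P(\varepsilon)=\{x\in X: e(S,x)\le\max\{e^*_S,\varepsilon\}\ \ \forall S\in\mathcal C\},$$
$$L(\varepsilon)=\operatorname{span}\big(\{\mathbf 1_N\}\cup\{\mathbf 1_S:S\in\mathcal C,\ e^*_S\ge\varepsilon\}\big).$$
The set $P(\varepsilon)$ contains $x^*$. It is bounded, since each coordinate is bounded below and their sum is fixed. The next lemma is a form of the principle behind [9].

**Lemma 2.1.** *Let $x\in P(\varepsilon)$. Then $e(S,x)=e^*_S$ whenever $\mathbf 1_S\in L(\varepsilon)$, and $\max\{e(S,x),\varepsilon\}=\max\{e^*_S,\varepsilon\}$ for all $S\in\mathcal C$.*

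**Proof.** Suppose that some $S$ with $e^*_S\ge\varepsilon$ has $e(S,x)<e^*_S$. Choose one for which $t=e^*_S$ is largest, and let $\bar x=(x+x^*)/2$. Coalitions $T$ with $e^*_T<\varepsilon$ have excess below $\varepsilon$ at $\bar x$. The others have excess at most $e^*_T$, with equality if $e^*_T>t$. So $\theta(\bar x)$ and $\theta(x^*)$ have the same entries above $t$, and $\theta(\bar x)$ has fewer entries equal to $t$. This contradicts the definition of $x^*$.

Hence $e(S,x)=e^*_S$ whenever $e^*_S\ge\varepsilon$. Together with $x(N)=x^*(N)$, this gives both assertions. $\square$

We call $(x,\varepsilon)$ a *$d$-state* if
$$\varepsilon\le\theta_1(x^*),\qquad x\in P(\varepsilon),\qquad \dim L(\varepsilon)\ge n-d .$$
By Lemma 2.1, every $0$-state has $x=x^*$.

A comparator maps $(a,b)$ to $(a',b')=(\max\{a,b\},\min\{a,b\})$. Ajtai et al. [1] constructed, for every $p$, a fixed network of $O(p\log p)$ comparators that sorts any $p$ numbers in non-increasing order. The *relaxed network* is the linear system in which each comparator is replaced by
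$$a'\ge a,\qquad a'\ge b,\qquad a'+b'=a+b .$$
The following fact is the dual form of the construction in [5].

**Lemma 2.2.** *In every solution of a relaxed network, the sum of the first $j$ outputs is at least the sum of any $j$ inputs. For every input there is a solution whose output is the sorted input.*

**Proof.** Mark $j$ inputs and move the marks as the network moves the ones of a 0/1 vector. If exactly one input of a comparator is marked, the mark goes to $a'$. Thus the sum of the marked values never decreases, and the marks end on the first $j$ outputs. For the second assertion, let every comparator act exactly. $\square$

The *size* of a linear program is its total number of variables, constraints and non-zero coefficients.

## 3. The main result

**Theorem 3.1.** *For every $n\ge3$ and either choice of $X$, there is a linear program of size $O(2^n\log n)$ with the following properties.*

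*(a) Its matrix has entries in $\{-1,0,1\}$ and its objective is to minimize one variable. Neither depends on the game.*

*(b) Each $v(S)$, $S\neq\emptyset$, is the right-hand side of one constraint. All other right-hand sides are zero.*

*(c) For every real-valued game with $X\ne\emptyset$ the program has an optimal solution, and in every optimal solution $n$ designated variables are equal to the nucleolus.*

**Proof.** Let $c=\lceil4\log n\rceil$. We assume for now that $n$ is large, and use three auxiliary facts. They are established after this proof, in Lemmas 3.1–3.3.

**(A)** There are an integer $s\ge2$ and a partition of $\mathcal C$ into $q$ blocks, each with at least $s$ and at most $64n^{10}$ members, such that $qs=2^{n-c}$ and the incidence vectors of any $s$ coalitions in one block have rank at least $n-c$.

**(B)** Define
$$\Lambda=2^{\lceil n\log n\rceil},\qquad M=\Lambda^{2nc^2},\qquad g_a=(\Lambda^{a},\Lambda^{2a},\dots,\Lambda^{na}),$$
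$$G_d=\{w\in\mathbb R^n: w(N)=0,\ g_a\cdot w=0\text{ for }1\le a<d\}.$$
Let $1\le d\le c$, and let $L$ be a subspace that contains $\mathbf 1_N$ and is spanned by 0/1 vectors. If $\dim L>n-d$, then $L^\perp\cap G_d=\{0\}$. If $\dim L=n-d$, then $L^\perp\cap G_d$ is spanned by one vector $\hat w$, which satisfies
$$g_d\cdot\hat w=1,\qquad 1/M\le|\hat w(S)|\le M\quad\text{whenever }\mathbf 1_S\notin L. \tag{1}$$

**(C)** Let $Z\subseteq\mathbb R^D$ be a polyhedron, and let each of $f_1,\dots,f_r$ be a maximum of finitely many affine functions. Suppose that the normals of the constraints of $Z$ and the gradients of these affine functions are integer vectors of $\ell_1$-norm at most $H$, where $H\ge1$. Let $\Delta=(2H)^D$. If $(f_1,\dots,f_r)$ has a lexicographic minimizer on $Z$, then its lexicographic minimizers are exactly the minimizers on $Z$ of
$$F=\sum_{j=1}^r\Delta^{r-j}f_j. \tag{2}$$

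Steps 1 and 2 introduce successive groups of variables, each with its own convex objectives. There we minimize these objectives lexicographically, keeping the earlier groups fixed. Steps 3 and 4 merge everything into one program.

Several conditions on a new group will have the form $\alpha_i\le\beta_i$ for all $i$, where $\alpha_i$ and $\beta_i$ are convex and $\beta_i$ depends only on earlier groups. Such a system need not define a convex set in all the variables jointly. We therefore replace it by its *penalty*
$$\sum_i\max\{\alpha_i,\beta_i\}, \tag{3}$$
which is jointly convex. If the earlier groups are fixed and the system is solvable, then the minimizers of (3) are exactly its solutions.

**Step 1: reaching a $c$-state.** Let $K=qs$. For $x\in X$, keep the $s$ largest excesses of each block, and let $\eta(x)\in\mathbb R^K$ list them in non-increasing order. The first group of variables is $x\in X$, with objectives
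$$f_j(x)=\eta_1(x)+\dots+\eta_j(x),\qquad j=1,\dots,K. \tag{4}$$
The function $f_j$ is the largest total excess of $j$ distinct coalitions of which at most $s$ belong to any one block. Hence it is a maximum of affine functions. A lexicographic minimizer exists, because $f_1=\theta_1$ has compact sublevel sets on $X$.

Let $T^B_j(x)$ be the sum of the $j$ largest excesses in block $B$. Put
$$\tau(x)=\max_B\big(T^B_s(x)-T^B_{s-1}(x)\big),\qquad t_0=\tau(x^*).$$
Some block contains $s$ coalitions with $e^*_S\ge t_0$. Therefore $t_0\le\theta_1(x^*)$ and, by (A), $\dim L(t_0)\ge n-c$. Moreover, every block contains at most $s-1$ coalitions with $e^*_S>t_0$.

We claim that every lexicographic minimizer $x$ of (4) lies in $P(t_0)$. Suppose not. Among the coalitions with $e(S,x)>\max\{e^*_S,t_0\}$, choose $S_0$ for which $t=e(S_0,x)$ is largest. Then $t>t_0$ and $x\in P(t)$. By Lemma 2.1, the coalitions with $e^*_S\ge t$ have the same excess at $x$ as at $x^*$. All the others have excess at most $t$ at $x$, and one of them, $S_0$, has excess exactly $t$.

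Each block has at most $s-1$ coalitions with $e^*_S\ge t$. So their excesses are all kept in both $\eta(x^*)$ and $\eta(x)$, and the block of $S_0$ contributes at least one additional entry $t$ to $\eta(x)$. Thus $\eta(x)$ is lexicographically larger than $\eta(x^*)$, a contradiction. This proves the claim.

By Lemma 2.1, the excesses above $t_0$ are the same at $x$ and at $x^*$, and the coalitions with $e^*_S=t_0$ also keep their excess. Hence $\tau(x)=t_0$.

The second group is one real variable $\varepsilon$. Its objectives are the penalty of the system
$$T^B_s(x)-\varepsilon\le T^B_{s-1}(x)\qquad\text{for all blocks }B, \tag{5}$$
followed by $\varepsilon$. Since (5) says that $\varepsilon\ge\tau(x)$, the optimum is $\varepsilon=t_0$. Thus $(x,\varepsilon)$ is a $c$-state.

**Step 2: from a $d$-state to a $(d-1)$-state.** Let $(x,\varepsilon)$ be a $d$-state, with $1\le d\le c$. Write $L=L(\varepsilon)$ and
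$$b_S=\max\{e(S,x),\varepsilon\}.$$
This is a convex function of $(x,\varepsilon)$. By Lemma 2.1 its value is $\max\{e^*_S,\varepsilon\}$.

We first add a group $(y,w)\in X\times G_d$, which serves to detect $L$. Its objectives are the penalty of
$$e(S,y)+|w(S)|\le b_S\qquad\forall S\in\mathcal C, \tag{6}$$
followed by $-\sigma$, where $\sigma=g_d\cdot w$.

The pair $(x^*,0)$ solves (6). Every solution has $y\in P(\varepsilon)$, so the solutions form a bounded set. If $e^*_S\ge\varepsilon$, Lemma 2.1 gives $e(S,y)=b_S$, and therefore $w(S)=0$. Hence every solution has $w\in L^\perp\cap G_d$.

Put $\rho=M\sigma$ and $\omega=M^2w$. We now add a group $(x',\varepsilon')\in X\times\mathbb R$. Its objectives are the penalty of the system
$$e(S,x')\le b_S\qquad\forall S\in\mathcal C, \tag{7}$$
$$e(S,x')+\varepsilon-\varepsilon'+|\omega(S)|\le b_S+\max\{\rho,|\omega(S)|\}\qquad\forall S\in\mathcal C, \tag{8}$$
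followed by $\varepsilon'$. Note that (7) says that $x'\in P(\varepsilon)$. We show that, when $(y,w)$ is optimal, this system is solvable and every optimal $(x',\varepsilon')$ is a $(d-1)$-state.

*Case 1: $\dim L>n-d$.* By (B), $w=0$, so (8) reads $e(S,x')+\varepsilon-\varepsilon'\le b_S$. The pair $(x^*,\varepsilon)$ is a solution. There is a coalition with $e^*_S\ge\varepsilon$, and in any solution it has $e(S,x')=b_S$ by Lemma 2.1. This forces $\varepsilon'\ge\varepsilon$. Every optimal pair thus has $\varepsilon'=\varepsilon$ and is a $(d-1)$-state.

*Case 2: $\dim L=n-d$.* Some singleton has its incidence vector outside $L$, so we may define
$$\bar\varepsilon=\max\{e^*_S:\mathbf 1_S\notin L\},\qquad\gamma=\varepsilon-\bar\varepsilon>0 .$$
If $\mathbf 1_S\notin L$, then $b_S=\varepsilon\ge e^*_S+\gamma$. If $\mathbf 1_S\in L$, then $\hat w(S)=0$. By (1), the pair $(x^*,\gamma\hat w/M)$ therefore solves (6). So the optimal $w$ equals $\sigma\hat w$ with $\sigma\ge\gamma/M$. Using (1) again,
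$$\rho\ge\gamma,\qquad \omega(S)=0\ \text{ if }\mathbf 1_S\in L,\qquad|\omega(S)|\ge\rho\ \text{ if }\mathbf 1_S\notin L .$$
Consequently (8) is equivalent to
$$\begin{aligned} e(S,x')&\le\varepsilon' &&\text{if }\mathbf 1_S\notin L,\\ e(S,x')+\varepsilon-\varepsilon'&\le b_S+\rho&&\text{if }\mathbf 1_S\in L.\end{aligned} \tag{9}$$
Since $\rho\ge\gamma$, the pair $(x^*,\bar\varepsilon)$ solves (7) and (9).

Take any solution with $\varepsilon'\le\bar\varepsilon$. For $\mathbf 1_S\in L$ we have $e(S,x')=e^*_S$, by (7) and Lemma 2.1. For the other coalitions, $e(S,x')\le\varepsilon'\le\bar\varepsilon$. Thus $x'\in P(\bar\varepsilon)$. By Lemma 2.1, a coalition attaining the maximum that defines $\bar\varepsilon$ has excess $\bar\varepsilon$ at $x'$, and so $\varepsilon'=\bar\varepsilon$. The incidence vector of this coalition lies in $L(\bar\varepsilon)$ but not in $L$. Hence every optimal pair is a $(d-1)$-state.

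**Step 3: a single convex objective.** Apply Step 1 and then Step 2 for $d=c,c-1,\dots,1$, with new variables in each round. Let $z$ collect all the groups. It ranges over a polyhedron $Z\subseteq\mathbb R^D$, the product of their domains. List all the objectives, in order, as $f_1,\dots,f_r$. Here
$$D=n+1+c(3n+1),\qquad r=K+2+4c .$$

Changing one group affects neither the domains of the others nor the earlier objectives. So at a lexicographic minimizer, each group is optimal for its own objectives given the earlier groups. By Steps 1 and 2 the last group is then a $0$-state, and its allocation is $x^*$.

We check that a lexicographic minimizer exists, by induction on the groups. The first group was treated in Step 1. Suppose that the objectives of the earlier groups have been minimized. By the argument just given, these groups are as described in Steps 1 and 2, and so they range over a bounded set. The next penalty is at least $\sum_i\beta_i$, so it is bounded below. Being piecewise linear and convex, it attains its minimum on the current polyhedron of minimizers. Its minimizers solve the corresponding system, on which the following objective is bounded below by Steps 1 and 2. That objective therefore attains its minimum too.

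Every $f_j$ is a maximum of affine functions with integer gradients, and $v$ affects only their constant terms. We have $\|g_a\|_1\le nM$ for $a\le c$. Inspection of (4)–(8) then shows that each coalition contributes at most $4nM^2$ to the $\ell_1$-norm of a gradient. Hence (C) applies with $H=2^{3n}M^2$. The resulting $\Delta$ is a power of two that does not depend on the game, and
$$\log\Delta=O(n^3c^3\log n). \tag{10}$$
So the function $F$ in (2) attains its minimum on $Z$, and the last allocation of every minimizer is $x^*$.

**Step 4: the linear program.** Introduce variables $V_S$ with the equations $V_S=v(S)$, and use $V_S$ in place of $v(S)$ everywhere else. This gives (b).

For each vector $u\in\mathbb R^n$ whose coalition sums are needed, introduce variables for these sums through $u(S)=u(S\setminus\{i\})+u_i$, where $i=\max S$. This has size $O(2^n)$ per vector.

Multiplication of a variable by $2^p$ is written as a chain of $p$ doublings $a'=a$, $a''=a+a'$. All the expressions $g_a\cdot w$, $\rho$ and $\omega_i$ are obtained in this way, with total size polynomial in $n$.

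For Step 1, feed the excesses of each block into a relaxed network. Feed the first $s$ outputs of all these networks into one further relaxed network, which has $K$ inputs. By Lemma 2.2, the partial sums of the outputs for block $B$ bound the functions $T^B_j$ from above. Applying the lemma to both layers, the partial sums of the final outputs bound the functions (4) from above. All these bounds are equalities when the comparators act exactly. Each partial sum is obtained from the preceding one by one equation.

Replace every remaining maximum, including $|a|=\max\{a,-a\}$, by a new variable that is at least each of its arguments. Sums and maxima are monotone operations. We therefore obtain variables $\ell_1,\dots,\ell_r$ with two properties:

- every feasible solution has $z\in Z$ and $\ell_j\ge f_j(z)$ for all $j$;
- every $z\in Z$ extends to a feasible solution with $\ell_j=f_j(z)$ for all $j$.

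Finally, impose by doubling chains the equations
$$h_1=\ell_1,\qquad h_j=\Delta h_{j-1}+\ell_j\quad(j=2,\dots,r), \tag{11}$$
and minimize $h_r=\sum_j\Delta^{r-j}\ell_j$. Property (a) holds by construction. The optimal solutions project onto the minimizers of $F$, which gives (c).

Since $K\le2^n/n^4$, the parts of the program have the following sizes.

| Part | Size |
|---|---|
| Networks of the blocks | $\sum_BO(\lvert B\rvert\log\lvert B\rvert)=O(2^n\log n)$ |
| Final network | $O(K\log K)=O(2^n)$ |
| Coalition sums and penalties | $O(c\,2^n)=O(2^n\log n)$ |
| Chains for $g_a\cdot w$, $\rho$, $\omega$ | polynomial in $n$ |
| Chains for (11) | $O(r\log\Delta)=O(2^n)$, by (10) |

This proves the theorem for large $n$. The finitely many remaining values of $n$ are covered by Proposition 4.1, whose proof does not use (A). $\square$

It remains to construct the blocks and to justify the constants $M$ and $\Delta$. The blocks are translates of a variant of the small-bias sample space of Alon et al. [2].

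**Lemma 3.1.** *Let $c=\lceil4\log n\rceil$ and $k=c+1+\lceil\log n\rceil$. If $n\ge2k$, then (A) holds with $s=2^{2k-c}$.*

**Proof.** Identify coalitions with vectors of $\mathbb F_2^n$. Identify the field $\mathbb F$ of order $2^k$ with $\mathbb F_2^k$ by choosing a basis. Let $\nu=\lceil n/k\rceil$. For $u,t\in\mathbb F$, let $\varphi(u,t)$ consist of the first $n$ bits of
$$(u,\ t,\ tu,\ tu^2,\ \dots,\ tu^{\nu-2}).$$
Its first $2k$ bits are $(u,t)$. Translate the image of $\varphi$ by each vector whose first $2k$ bits are zero. The translates partition $\mathbb F_2^n$ into $q=2^{n-2k}$ sets of size $4^k\le64n^{10}$, and $qs=2^{n-c}$.

Let $\chi$ be a non-zero linear functional on $\mathbb F_2^n$. In terms of the trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$,
$$\chi(\varphi(u,t))=\operatorname{Tr}\big(au+t\,\pi(u)\big),$$
where $a\in\mathbb F$ and the polynomial $\pi$, of degree at most $\nu-2$, are not both zero. Consider the sum of $(-1)^{\chi(\varphi(u,t))}$ over all $u,t$. If $\pi=0$, the sum over $u$ vanishes. Otherwise the sum over $t$ vanishes unless $u$ is one of the fewer than $n$ roots of $\pi$. A translation changes only the sign of the sum. Thus every set $B$ of the partition satisfies
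$$\Big|\sum_{y\in B}(-1)^{\chi(y)}\Big|\le n2^k .$$

For any subspace $U$ of $\mathbb F_2^n$ of codimension $c+1$, it follows that
$$|B\cap U|=2^{-c-1}\sum_{\chi:\,\chi|_U=0}\ \sum_{y\in B}(-1)^{\chi(y)}<2^{2k-c-1}+n2^k\le s .$$
So any $s$ members of $B$ have rank at least $n-c$ over $\mathbb F_2$. The same holds over $\mathbb R$, because an odd minor is not zero. After deleting $\emptyset$ and $N$, each block still has at least $4^k-2\ge s$ members. $\square$

The vectors $g_a$ are an integer version of the rank-preserving matrices of Gabizon and Raz [4].

**Lemma 3.2.** *Statement (B) holds for every $n\ge3$ and every $c$ with $1\le c\le n-1$.*

**Proof.** Let $0\le j\le c$. Consider a square matrix whose rows are $n-j$ linearly independent 0/1 vectors together with $g_1,\dots,g_j$. We claim that its determinant is a non-zero integer of absolute value at most $M$. The upper bound follows from $n!\,\Lambda^{n(1+\dots+c)}\le M$. Non-singularity is clear for $j=0$, so let $j\ge1$.

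Replace $\Lambda$ by a real variable $t$. The determinant becomes an integer polynomial whose coefficients have absolute values adding up to at most $n!$. If this polynomial is not zero, it cannot vanish at $\Lambda>n!$, because its leading term dominates there.

To see that it is not zero, take a basis $u_1,\dots,u_j$ of the orthogonal complement of the 0/1 rows, chosen so that the last non-zero entries are in positions $i_1<\dots<i_j$. The entry $(a,b)$ of the matrix $(g_a(t)\cdot u_b)_{a,b\le j}$ has degree $ai_b$. By the rearrangement inequality, the diagonal term of its determinant has larger degree than every other term. So this matrix is non-singular for large $t$, and then no non-zero vector is orthogonal to all $n$ rows. The claim follows.

If $\dim L>n-d$, the claim with $j=d-1$ gives $L^\perp\cap G_d=\{0\}$.

If $\dim L=n-d$, let the rows of $A$ be a 0/1 basis of $L$ followed by $g_1,\dots,g_d$. The last column $\hat w$ of $A^{-1}$ spans $L^\perp\cap G_d$ and has $g_d\cdot\hat w=1$. Moreover $\hat w(S)=\det A_S/\det A$, where $A_S$ is $A$ with its last row replaced by $\mathbf 1_S$. When $\mathbf 1_S\notin L$ the claim applies to both determinants, which proves (1). $\square$

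Replacing priorities by weights is classical; see Sherali [16]. We need a bound that depends on the dimension of $z$, and neither on the game nor on the number of auxiliary variables.

**Lemma 3.3.** *Statement (C) holds.*

**Proof.** Let $z^*$ be a lexicographic minimizer, let $z\in Z$, and put $u=z-z^*$. Among the gradients of the affine pieces of $f_j$ that are active at $z^*$, let $p_j$ maximize the scalar product with $u$. Consider the cone of vectors $\xi$ such that:

- $a\cdot\xi\ge0$ for every constraint $a\cdot z\ge a_0$ of $Z$ that is tight at $z^*$;
- $(p_j-p)\cdot\xi\ge0$ for every $j$ and every gradient $p$ of a piece of $f_j$ active at $z^*$;
- $\xi_i\ge0$ if $u_i\ge0$, and $\xi_i\le0$ otherwise.

This cone is pointed and contains $u$. Its constraints have integer normals of $\ell_1$-norm at most $2H$. By Cramer's rule and Hadamard's inequality, each extreme ray is spanned by an integer vector $\xi$ with $\|\xi\|_\infty\le(2H)^{D-1}$.

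For such a $\xi$ and small $t>0$, we have $z^*+t\xi\in Z$ and $f_j(z^*+t\xi)=f_j(z^*)+t\,p_j\cdot\xi$ for all $j$. So the integer vector $(p_1\cdot\xi,\dots,p_r\cdot\xi)$ is lexicographically non-negative. Its entries have absolute value at most $\Delta/2$, and
$$\tfrac{\Delta}{2}\,(1+\Delta+\dots+\Delta^{i-1})<\Delta^i\qquad(i\ge1).$$
Hence $\sum_j\Delta^{r-j}p_j\cdot\xi\ge0$, with equality only if all $p_j\cdot\xi$ vanish. The same conclusion holds for $u$, which is a non-negative combination of these vectors.

Now $f_j(z)\ge f_j(z^*)+p_j\cdot u$ for every $j$, so $F(z)\ge F(z^*)$. Equality requires that all these inequalities be tight and that all $p_j\cdot u$ vanish. Thus $F(z)=F(z^*)$ if and only if $f_j(z)=f_j(z^*)$ for all $j$. $\square$

## 4. Computational aspects

Theorem 3.1 concerns the size of a formulation, and we make no claim about its behavior in a solver. The networks of [1] have large constants, and Lemma 3.1 requires more than sixty players. Also, the doubling chains remove large coefficients by allowing large values of the variables. The weights they encode have exponentially many digits, as do the weights in [14]. This last feature can be avoided at the cost of a larger program.

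**Proposition 4.1.** *For every $n\ge3$ and either choice of $X$, there is a program of size $O(n2^n)$ with properties (a)–(c) in which the sum (2) has only $4n-3$ terms, with weights of $O(n^7\log n)$ binary digits.*

**Proof.** Take $c=n-1$. Replace Step 1 by one group $(x,\varepsilon)$, with the single objective $\varepsilon$, whose domain is given by $x\in X$ and $e(S,x)\le\varepsilon$ for all $S\in\mathcal C$. Its optimal pairs have $\varepsilon=\theta_1(x^*)$ and are $(n-1)$-states. Steps 2–4 apply as before, now without sorting networks. We have $r=4n-3$, and (10) gives $\log\Delta=O(n^6\log n)$. Each of the $n-1$ rounds has size $O(2^n)$, and all the chains together have polynomial size. $\square$

We turn to lower bounds. Call a linear program *uniform* if its matrix and objective do not depend on the game and its right-hand side is an affine function of $v$. The programs above are uniform. Sign restrictions on variables are counted as constraints.

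**Proposition 4.2.** *For either choice of $X$, a uniform program with property (c) has at least $2^{n-1}$ constraints.*

**Proof.** Let the game $u$ lie in the kernel of the linear part of the right-hand side. Then $v$ and $v+tu$ give the same program, and hence the same nucleolus whenever it is defined for both.

Fix $S\in\mathcal C$. Consider the game with value $0$ on $N$, value $-1$ on $S$ and $N\setminus S$, and value $-2$ on the rest of $\mathcal C$. Let $v$ be any game sufficiently close to it. The sum $e(S,x)+e(N\setminus S,x)$ is constant on $X$. Some imputation close to $0$ makes these two excesses equal, and all other excesses are smaller there. So they are equal at the nucleolus, which means that
$$x^*(S)=\tfrac12\big(v(N)+v(S)-v(N\setminus S)\big).$$
It follows that $u(N)+u(S)-u(N\setminus S)=0$ for all $S\in\mathcal C$. Therefore $u(N)=0$ and $u(S)=u(N\setminus S)$ for all $S\in\mathcal C$. These are $2^{n-1}$ independent conditions, so the linear part of the right-hand side has rank at least $2^{n-1}$. $\square$

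The next result shows that no uniform reformulation of the objective of [14] can reach the size in Theorem 3.1. Its last step is the counting argument of Goemans [5].

**Proposition 4.3.** *Let $\lambda_1\ge\dots\ge\lambda_{2^n-2}\ge0$ and $\Phi(x)=\sum_k\lambda_k\theta_k(x)$. Assume that the weights are strictly decreasing, or that for every game the nucleolus over $I$ is the unique minimizer of $\Phi$ on $I$. Then a uniform program whose optimal value is $\min_I\Phi$ for every game has $\Omega(n2^n)$ constraints.*

**Proof.** Put $p=2^{n-2}$. We first show that
$$\lambda_{2j-1}>\lambda_{2j},\qquad j=1,\dots,p. \tag{12}$$
Only the second assumption needs an argument. The coalitions in $\mathcal C$ that contain both or neither of players 1 and 2 form $p-1$ complementary pairs. List these pairs, and insert the pair $\{1\},N\setminus\{1\}$ in position $j$. Give value $-i$ to both members of the $i$-th pair. Give distinct values below $-p$ to the rest of $\mathcal C$, and let $v(N)=0$.

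On $I$, the excesses of the $i$-th pair $S,N\setminus S$ are $-i\pm x(S)$. Since $\theta(x^*)$ is lexicographically at most $\theta(0)$, induction on $i$ gives $x^*(S)=0$ for all listed coalitions. These include $\{1\},\{1,2\},\{3\},\dots,\{n\}$, so $x^*=0$.

Move along $(t,-t,0,\dots,0)$ with $|t|$ small. The $j$-th pair stays in positions $2j-1$ and $2j$, with excesses $-j\pm|t|$. The other listed excesses are constant, and the unlisted ones keep their order. If $\lambda_{2j-1}=\lambda_{2j}$, then $\Phi$ is affine in $t$ near $0$, so $0$ is not its unique minimizer. This proves (12).

Now restrict attention to games with $v(N)=0$ and $v(S)=v(N\setminus S)$ for all $S\in\mathcal C$. For these games $\Phi$ is convex and even on $I$. Hence
$$\min_I\Phi=\Phi(0)=\sum_{j=1}^{2^{n-1}-1}(\lambda_{2j-1}+\lambda_{2j})\,v_{(j)},$$
where $v_{(j)}$ is the $j$-th largest value of a complementary pair. By (12), the first $p$ coefficients are distinct. So this function of $v$ has at least $p!$ different linear pieces.

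Write the program with $R$ inequalities, counting each equation twice. Its dual feasible set does not depend on $v$. It has at most $2^R$ vertices, since a vertex is determined by its support. The optimal value is thus a maximum of at most $2^R$ affine functions of $v$. Therefore $R\ge\log(p!)=\Omega(n2^n)$. $\square$

## 5. Illustrative example

We follow Step 2 on the three-player game of [14, Example 2.1]. It has $v(\{1,2\})=3$, $v(\{2,3\})=1$, $v(N)=4$, and value zero elsewhere. We use the program of Proposition 4.1, so $c=2$, $\Lambda=32$ and $M=32^{24}$.

The first objective gives $\varepsilon=-1/2$ and leaves the allocations $(a,\,7/2-a,\,1/2)$ with $1/2\le a\le5/2$. The space $L$ is spanned by $(1,1,0)$ and $(0,0,1)$. Hence (6) forces $w=(-t,t,0)$ for some $t$.

1. In the round $d=2$, the condition $g_1\cdot w=992t=0$ gives $w=0$. This is Case 1, and $\varepsilon$ does not change.
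2. In the round $d=1$, the constraints (6) for $\{1\}$ and $\{2,3\}$ read $1/2+|t|\le y_1\le5/2-|t|$. The optimum is $t=1$, so $\rho=992M$. Now $\omega(S)=0$ for $\{3\}$ and $\{1,2\}$, while $|\omega(S)|=M^2\ge\rho$ for the other four coalitions.

By (9), the last objective minimizes the largest excess of those four coalitions, namely
$$\max\{-a,\ a-7/2,\ -a-1/2,\ a-3\}.$$
The minimum is attained at $a=3/2$, which gives the nucleolus $(3/2,\,2,\,1/2)$.

## 6. Conclusions

The nucleolus over the pre-imputations, or over a non-empty imputation set, is given by one linear program of size $O(2^n\log n)$ whose matrix and objective are fixed in advance and have entries in $\{-1,0,1\}$. This is asymptotically smaller than any uniform program for the minimum of the ordered median objective of [14]. Among all uniform programs for the nucleolus, it is optimal up to a factor $O(\log n)$. We have not determined whether this last factor can be removed. It arises twice in the construction, from sorting the blocks and from the number of rounds of Step 2.
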